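# Rank Aggregation under Per-Item Corruption and Bounded Noise: Pairwise Minimax Accuracy on Every Graph, in Quasi-Polynomial Time with Polylogarithmic Budget Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank aggregation in the Bradley–Terry–Luce (BTL) model when an adversary may add, delete or relabel a bounded number of comparisons at each item. Agarwal, Agarwal, Khanna and Patil showed that robustness depends on the structure of the comparison graph, and gave a recovery algorithm for Erdős–Rényi graphs. We give an algorithm for arbitrary graphs, with a separate guarantee for every pair of items.

Suppose that truthful log-odds are accurate to within η and that the log-weights lie in a range of width at most η·poly(n). For fixed ε > 0, the algorithm runs in time n^{O(log n log log n)} and returns an interval containing each pair's true log weight ratio. Its half-length is at most 1+ε times the minimax error for that pair on that graph, against an adversary whose budgets are O(ε⁻¹ log¹⁰ n) times larger. No expansion, randomness or global identifiability is assumed. The proof rests on a rounding theorem for the Sherali–Adams hierarchy that preserves distances within a factor 1+ε, at a polylogarithmic cost in per-vertex budgets.

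## 1 Introduction

Search engines, marketplaces and leaderboards rank items by fitting a model to pairwise comparisons. The people who supply those comparisons often have a stake in the outcome, so part of the data may be fabricated. A user of the ranking needs to know which of its conclusions survive manipulation, and how precisely.

Agarwal, Agarwal, Khanna and Patil [1] formalized this problem for the BTL model. They characterized identifiability on arbitrary graphs by a cut majority condition. For Erdős–Rényi graphs G(n,p), they gave a linear programming algorithm that tolerates an O(log np / log n) fraction of contamination per item.

Real comparison graphs have dense communities, long chains of similar items, and items that are hardly compared at all. Some weight ratios can then be estimated precisely, some only roughly, and some not at all. This leads to our question.

*Can one algorithm, without exhaustive search, estimate every weight ratio about as accurately as the comparison graph permits?*

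### 1.1 Our Contribution

We answer this question for per-item budgets and bounded noise, in quasi-polynomial time and with polylogarithmic slack in the budgets.

* **The benchmark.** The *robust distance* between two items is the largest graph distance that the adversary can create by deleting edges. Up to a factor 2 in the budgets, the minimax error for the pair is η times this distance, capped at the range of the log-weights (Proposition 1).

* **The main result.** One linear program gives a valid interval for every pair. Each half-length is within 1+ε of the minimax error at budgets larger by κ = O(ε⁻¹ log¹⁰ n). The program also gives one weight vector consistent with all the intervals (Theorem 3).

* **The rounding theorem.** If the relaxation permits two items to be at distance Δ, then an actual edge set, within polylogarithmically larger budgets, puts them at distance at least Δ/(1+ε) (Theorem 2). The loss in the budgets does not grow with Δ.

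* **Sampled comparisons.** Suppose that the weights have bounded ratio, each edge carries at least a sufficiently large multiple of log n samples, and each budget is at least 1 and at least a γ fraction of the degree. With polylogarithmic budget slack, the error is then within O(γ⁻¹√log n) of a minimax lower bound for every pair (Corollary 4).

### 1.2 Existing Methods

Estimation on general graphs is well studied when the outcomes are truthful [2, 3, 4]. This includes adversaries who add comparisons but cannot choose their results [5]. Methods for false outcomes include ℓ₁ fitting [6], cycle consistency [1, 7] and filtering of Byzantine voters [8]. To our knowledge, none has been shown to approach the minimax error of each pair on each graph. The algorithm of [1] thresholds a fractional hitting set for inconsistent cycles, and its analysis relies on the short paths available in Erdős–Rényi graphs.

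Deciding whether a robust distance is infinite is the Min Max s–t Cut problem of Charikar, Gupta and Schwartz [9]. They gave a polynomial-time O(√n)-approximation, and polynomial integrality gaps for the basic relaxations; see also [10]. With noisy data, connectivity is not enough, because the error depends on the length of the surviving paths. Distances under bounded-degree edge failures also appear in the fault-tolerant spanners of Bodwin, Haeupler and Parter [11].

We use several known tools: the Sherali–Adams hierarchy [12], rounding by conditioning [13], exponential shifts and their near-tie bound [14, 15], and Lipschitz partitions of unity [16]. Proposition 1 is a standard modulus-of-continuity argument [17]. Comparing a relaxed explanation of the data with the true one follows the approach of [18, 19] in robust statistics. The new ingredient is the recursion in Section 4.2.

## 2 Adversarial Contamination Model

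Let V be a set of n ≥ 2 items. Item v has weight w\*_v = exp(θ\*_v), where θ\* ∈ [0,B]^V. It beats item u with probability w\*_v/(w\*_u + w\*_v).

Nature supplies an arbitrary graph G\* on V. Each edge uv carries a *truthful* label y_uv = −y_vu, an estimate of the log-odds that satisfies

$$|y_{uv}-(\theta^*_u-\theta^*_v)|\le\eta .$$

We assume 0 < η ≤ B. The noise is otherwise arbitrary.

An adversary with full knowledge then adds edges with arbitrary labels, deletes edges and changes labels. At most b_v modified edges are incident on v. The algorithm receives the resulting labeled graph G = (V,E), together with η, B and the budgets b = (b_v).

For distinct items s and t, let Err_b(s,t) be the smallest worst-case error with which any estimator can estimate θ\*_s − θ\*_t. This estimator may know G\* and use unlimited time.

## 3 Attainable Accuracy Is a Structural Property

### 3.1 A Challenging Example

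Join two cliques of size 2m, with m ≥ 4, by a perfect matching. Join one vertex of the first clique to m further vertices of the second. With one corruption per item, the adversary can relabel the matching so that it suggests a large shift between the cliques. The cut majority condition of [1] fails, and the shifted weights explain more edges than the true weights do.

The per-item budgets nevertheless exclude the shift, since it would require m corruptions at one vertex. In fact, after any m/4 deletions per vertex, all pairs remain within distance 5.

Now attach one more item by a single edge. The full weight vector can no longer be recovered, although every original pair is as well determined as before. A useful guarantee must therefore respect the local budgets and treat pairs separately.

### 3.2 Robust Distance

Call an edge set F *b-bounded* if it has at most b_v edges at each vertex v. For a graph H, define

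$$d^H_b(s,t)=\max\{\operatorname{dist}_{H-F}(s,t): F\text{ is }b\text{-bounded}\}.$$

This may be infinite. We write d_b for the robust distance in G\*.

**Proposition 1.** For every graph G\* and every pair s ≠ t,

$$\min\{\eta\, d_b(s,t),B\}\le \mathrm{Err}_b(s,t)\le\min\{\eta\, d_{2b}(s,t),B\}.$$

*Proof.* Let F attain d_b(s,t), and set z_v = min{η·dist_{G\*−F}(s,v), B}. The all-zero labeling is truthful outside F both for θ\* = z and for θ\* = B − z. The corresponding values of θ\*_s − θ\*_t are −z_t and z_t. This proves the lower bound.

Conversely, let θ and θ′ explain the same data. The edges modified in either explanation form a 2b-bounded set. Along every other edge of G\*, the function θ − θ′ changes by at most 2η. The possible values of θ_s − θ_t therefore lie in an interval of length 2η·d_{2b}(s,t). They also lie in [−B,B]. Output the midpoint of their range. ∎

The upper bound searches through all explanations of the data. The next section removes that search.

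## 4 Recovery Algorithm for Arbitrary Graphs

Fractional edge deletion alone is too weak. Consider a chain of m cliques of size m, with consecutive cliques completely joined. Give each edge between cliques the value 1/(m−1). This fractionally hits every path between the two ends, at constant cost per vertex. Yet an actual separation must split a clique or separate two consecutive cliques, and so deletes at least m/2 edges at some vertex.

We therefore require the budgets to hold even after conditioning on a few scores.

### 4.1 Linear Programming Relaxation

A *local function Z of order ℓ* is a family of finitely supported distributions for (Z_u)_{u∈S}, one for each S ⊆ V with |S| ≤ ℓ, that agree on overlaps. Probabilities and expectations involving at most ℓ coordinates are well defined. There need not be a joint distribution on all of V.

Fix ε ∈ (0,1], and let Γ = εηℤ ∩ [0,B]. Scores X_u and X_v *violate* the edge uv if

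$$|X_u-X_v-y_{uv}|>(1+\varepsilon)\eta .$$

We seek a Γ-valued local function X of order ℓ such that

$$\sum_{u:\,uv\in E}\mathbb P[A,\ uv\text{ is violated}]\le b_v\,\mathbb P[A] \tag{LP}$$

for every vertex v and every event A depending on at most ℓ−2 coordinates. It suffices to impose this for events that fix the values of those coordinates. Thus (LP) is a linear program of size (n|Γ|)^{O(ℓ)}.

**Algorithm.** Take ℓ as in Theorem 2 below.

1. Find a feasible X. Output θ̂_v = 𝔼X_v and ŵ_v = exp(θ̂_v).
2. For each pair s,t, find all values that X_s − X_t takes with positive probability in some feasible solution. This needs one linear optimization per candidate value.
3. Take the convex hull of these values, extend it by εη on each side, and intersect it with [−B,B]. Output the resulting interval I_st.

### 4.2 Linear Programming Rounding

Rounding is used only in the analysis, where we apply it to the difference of two feasible solutions.

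An edge uv *jumps* under a local function Z if |Z_u − Z_v| > 1. Call a local function of order ℓ *b-admissible* if

$$\sum_{u:\,uv\in E}\mathbb P[A,\ uv\text{ jumps}]\le b_v\,\mathbb P[A] \tag{1}$$

for every v and every event A depending on at most ℓ−2 coordinates.

**Theorem 2 (Distance-Preserving Rounding).** For every ε ∈ (0,1], there are

$$\ell=O\big(\log n\cdot\log(2+\varepsilon^{-1}\log n)\big),\qquad \kappa_0=O(\varepsilon^{-1}\log^{10}n)$$

with the following property. For every n-vertex graph G, all budgets b, every b-admissible local function Z of order ℓ, and all s ≠ t,

$$\mathbb P\big[\,|Z_s-Z_t|\le(1+\varepsilon)\,d^G_{\kappa_0b}(s,t)\,\big]=1 .$$

*Idea.* We approximate 𝔼Z by an ordinary function that is almost 1-Lipschitz outside a κ₀b-bounded edge set. If a vertex is rarely far from the median of its region, we can halve the range of Z at little cost there. Otherwise we condition on the vertex being far. This gives a new admissible function that separates the vertex from a constant fraction of the region.

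So either the range or the region shrinks. We recurse and interpolate between the resulting approximations. The functions that define the interpolation weights are themselves rounded by the recursion.

For a sufficiently large absolute constant C₀, set

$$h=\lceil C_0\ln n\rceil,\qquad \beta=\frac1{6h^2},\qquad r=\frac{\varepsilon\beta}{40h^3},\qquad \tau=\frac{r\beta}{8}.$$

Let K be the least odd integer that is at least 32 ln(2/r), and let ℓ = (h+3)(K+1). Throughout this subsection, "admissible" means b-admissible.

#### Step 1: Conditioning

**Lemma 1.** Let Z be admissible of order ℓ′ ≥ k+2. Draw a tuple a ∈ V^k from any distribution, independently of Z. Let A be an event of positive probability and f: ℝ → ℝ a 1-Lipschitz map, both determined by a and the values of Z on a.

Then Z′_u = f(Z_u), conditioned on A, is admissible of order ℓ′−k. Moreover, for every edge e,

$$\mathbb P[e\text{ jumps under }Z']\le \mathbb P[e\text{ jumps under }Z]\,/\,\mathbb P[A].$$

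*Proof.* Define the law of Z′ on S from the laws of Z on S together with the entries of a. These laws are consistent. A jump of Z′ implies a jump of Z, which gives the last claim.

Let A′ depend on at most ℓ′−k−2 coordinates of Z′. For fixed a, the event A ∩ A′ depends on at most ℓ′−2 coordinates of Z. Apply (1) to this event, average over a, and divide by ℙ[A]. ∎

Fix a nonempty set N ⊆ V and an admissible Z with values in [0,Δ]. Draw K independent uniform *anchors* a₁,…,a_K from N, and let c_Z be the median of their Z-values. We say that Z *exposes* v ∈ N if

$$\mathbb P\big[\,|Z_v-c_Z|>\Delta/4\,\big]>r. \tag{2}$$

**Lemma 2.** Suppose that Z has order ℓ′ ≥ 2K+1 and exposes v. Then there is an admissible Y of order ℓ′−K−1, with values in [0,Δ], such that:

(a) Y_v = 0;

(b) at most 63|N|/64 vertices u ∈ N satisfy 𝔼Y_u < Δ/64;

(c) each edge's jump probability under Y is at most 1/r times its jump probability under Z.

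*Proof.* Let A be the event in (2), and let Y_u = |Z_u − Z_v|, conditioned on A. Part (a) is immediate. Lemma 1, with the tuple (v,a₁,…,a_K), gives admissibility and (c).

For (b), draw K further anchors. For 1 ≤ i ≤ 2K, let χ_i indicate that |Z_{a_i} − Z_v| > Δ/4. The joint law of these indicators is unchanged by swapping positions i and K+i, for any set of indices i. We may therefore multiply the differences χ_i − χ_{K+i} by independent random signs. Hoeffding's inequality gives

$$\mathbb P\Big[\sum_{i=1}^K(\chi_i-\chi_{K+i})\ge K/4\Big]\le e^{-K/32}\le r/2 .$$

On A, at least half of the first K indicators equal 1. Since ℙ[A] > r, with conditional probability at least 1/2, at least a quarter of the last K indicators also equal 1.

Hence the average of ℙ[Y_u > Δ/4] over u ∈ N is at least 1/8, and the average of 𝔼Y_u is at least Δ/32. As Y ≤ Δ, at least a 1/64 fraction of N has 𝔼Y_u ≥ Δ/64. ∎

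#### Step 2: A Tree of Overlapping Regions

A *node* is a triple (N,Δ,𝒵). Here N is a nonempty vertex set, called its *region*, and 𝒵 is a list of admissible functions with values in [0,Δ]. The root is (V,Δ₀,{Z°}), where 1 ≤ Δ₀ ≤ 2n and Z° has order ℓ−2. We choose Δ₀ and Z° at the end of the proof.

A node is a leaf if Δ ≤ 8/β. Otherwise, let J consist of a special index 0 and all vertices of N exposed by some function in 𝒵. For each exposed vertex j, choose a function Y^j from Lemma 2. Define

$$\psi_j(u)=\mathbb EY^j_u\quad(j\ne0),\qquad \psi_0(u)=\Delta/128 .$$

Draw independent exponential variables ξ_j of mean 1/h, for j ∈ J. If some ξ_j exceeds 1/256, the node *fails* and has no children. Otherwise set

$$m_j(u)=\xi_j-\frac{\psi_j(u)}\Delta,\qquad M(u)=\max_{j\in J}m_j(u),\qquad N_j=\{u\in N:m_j(u)\ge M(u)-2\beta\}.$$

The sets N_j cover N. Each nonempty N_j gives a child.

* For j ≠ 0, the child is (N_j, Δ, 𝒵 ∪ {Y^j}).
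* For j = 0, the child is (N₀, Δ/2, {Z′ : Z ∈ 𝒵}), where

$$Z'_u=\min\{\max\{Z_u-c_Z+\Delta/4,\ 0\},\ \Delta/2\}.$$

The functions Z′ are admissible by Lemma 1. The children have two further properties.

*The set N₀ contains no exposed vertex.* If u is exposed, then M(u) ≥ m_u(u) = ξ_u ≥ 0. On the other hand, m₀(u) ≤ −1/256 < −2β.

*For j ≠ 0, we have |N_j| ≤ 63|N|/64.* Since M(u) ≥ m₀(u) ≥ −1/128, every u ∈ N_j satisfies

$$\psi_j(u)/\Delta\le 1/256+1/128+2\beta<1/64 .$$

Now apply Lemma 2(b).

The tree therefore has depth at most 64 ln n + log₂(2n) ≤ h. Each list contains at most h+1 functions. Each level lowers orders by at most K+1, so every function has order at least 3K+1. All uses of Lemmas 1 and 2 are thus valid.

**Lemma 3.** With positive probability, no node fails and every vertex lies in at most h regions at each depth.

*Proof.* Fix a node and a vertex u in its region. Let p = 2βh = 1/(3h). We claim that u belongs to more than q children with probability at most p^q, for every q ≥ 1.

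We may assume |J| > q. Condition on the (q+1)-st largest value x among the m_j(u), and on the q indices with larger values. Those q values are independent shifted exponentials, each conditioned to exceed x. By memorylessness, each is at most x+2β with probability at most 1 − e^{−2βh} ≤ p. All q must be at most x+2β for u to belong to more than q children. This proves the claim.

Let T_i count the regions at depth i that contain u. Different nodes use independent shifts. Comparison with a geometric variable gives, for 1 ≤ x < 1/p,

$$\mathbb E\big[x^{T_{i+1}}\mid\text{the tree to depth }i\big]\le f(x)^{T_i},\qquad f(x)=\frac{(1-p)x}{1-px}.$$

For 1 ≤ y ≤ 2, we have f(1+1/y) = 1+1/y′, where y′ = y − p(y+1) ≥ y − 1/h. Start from y = 2 and iterate at most h times. This yields

$$\mathbb E\,(3/2)^{T_i}\le2\qquad(0\le i\le h).$$

Consequently ℙ[T_i > h] ≤ 2(2/3)^h. Also 𝔼T_i ≤ 2, since (3/2)^T ≥ 1+T/2 for integers T ≥ 0.

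The expected number of nodes is therefore at most 2n(h+1). Once created, a node fails with probability at most (n+1)e^{−h/256}. The conclusion of the lemma is false with probability at most

$$2n(h+1)\big[(2/3)^h+(n+1)e^{-h/256}\big],$$

which is less than 1 when C₀ is large enough. ∎

Fix a tree satisfying Lemma 3. Put an edge in F if some node contains both its endpoints and has a function under which it jumps with probability greater than τ.

By (1), one function contributes at most b_v/τ edges at v. The vertex v lies in at most h(h+1) regions, each with at most h+1 functions. Hence F is κ₀b-bounded, where

$$\kappa_0=h(h+1)^2/\tau=O(\varepsilon^{-1}h^{10}). \tag{3}$$

#### Step 3: Interpolation

Let δ = ε/(10h).

**Lemma 4.** Let (N,Δ,𝒵) be a node at depth h−k. For each Z ∈ 𝒵 there is a function g_Z: N → ℝ such that:

(a) |g_Z(u) − 𝔼Z_u| ≤ krΔ for all u ∈ N;

(b) |g_Z(u) − g_Z(v)| ≤ (1+δ)^{k+1} for every edge uv ∉ F with u,v ∈ N.

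*Proof.* We use induction from the leaves.

At a leaf, take g_Z = 𝔼Z. Across an edge outside F, it changes by at most 1 + τΔ ≤ 1 + r ≤ 1 + δ.

Now consider an internal node, and put Λ = (1+δ)^k. Call a function on N_j *smooth* if it changes by at most Λ across every edge outside F with both endpoints in N_j.

*Approximations from the children.* For j ≠ 0, induction gives smooth functions g^j_Z and ψ̂_j on N_j. They approximate 𝔼Z and ψ_j, respectively, within (k−1)rΔ.

For j = 0, set ψ̂₀ = ψ₀ and

$$g^0_Z=g_{Z'}+\mathbb Ec_Z-\Delta/4 .$$

Both functions are smooth. The variables Z_u and Z′_u + c_Z − Δ/4 agree unless |Z_u − c_Z| > Δ/4, and they always differ by at most Δ. No u ∈ N₀ is exposed, so their expectations differ by at most rΔ.

Thus, for every j and every u ∈ N_j,

$$|g^j_Z(u)-\mathbb EZ_u|\le kr\Delta,\qquad |\hat\psi_j(u)-\psi_j(u)|\le hr\Delta. \tag{4}$$

*Weights.* For u ∈ N_j, define

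$$\hat m_j(u)=\xi_j-\frac{\hat\psi_j(u)}\Delta,\qquad \hat M(u)=\max_{i:\,u\in N_i}\hat m_i(u),\qquad \alpha_j(u)=\max\{\hat m_j(u)-\hat M(u)+\beta,\ 0\}.$$

Set α_j(u) = 0 when u ∉ N_j. An index attaining the maximum M̂(u) has weight β, so Σ_j α_j(u) ≥ β. Define

$$\varphi_j(u)=\frac{\alpha_j(u)}{\sum_i\alpha_i(u)},\qquad g_Z(u)=\sum_{j:\,u\in N_j}\varphi_j(u)\,g^j_Z(u).$$

This is a convex combination, so (4) gives (a).

*Every relevant child contains both endpoints.* Fix an edge uv ∉ F with u,v ∈ N. By Lemma 2(c), it jumps under each Y^j with probability at most τ/r = β/8. Since Δ > 8/β,

$$|m_j(u)-m_j(v)|\le 1/\Delta+\beta/8\le\beta/4\qquad\text{for all }j\in J. \tag{5}$$

Suppose α_j(u) > 0. An index i attaining M(u) has u ∈ N_i, so (4) gives M̂(u) ≥ M(u) − hr. Applying (4) again gives m_j(u) > M(u) − β − 2hr. By (5),

$$m_j(v)>M(v)-3\beta/2-2hr\ge M(v)-2\beta .$$

Hence v ∈ N_j. By symmetry, the set

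$$J'=\{j:u,v\in N_j\}$$

contains every index with positive weight at either endpoint. Lemma 3 gives |J′| ≤ h.

*The Lipschitz bound.* For j ∈ J′, smoothness gives |m̂_j(u) − m̂_j(v)| ≤ Λ/Δ. The maximizers defining M̂(u) and M̂(v) lie in J′, so also |M̂(u) − M̂(v)| ≤ Λ/Δ. Therefore

$$\sum_j|\varphi_j(u)-\varphi_j(v)|\le\frac2\beta\sum_{j\in J'}|\alpha_j(u)-\alpha_j(v)|\le\frac{4h\Lambda}{\beta\Delta}.$$

The weights sum to 1 at both endpoints, so

$$g_Z(u)-g_Z(v)=\sum_{j\in J'}\varphi_j(u)\big(g^j_Z(u)-g^j_Z(v)\big)+\sum_{j\in J'}\big(\varphi_j(u)-\varphi_j(v)\big)\big(g^j_Z(v)-\mathbb EZ_v\big).$$

The first sum has absolute value at most Λ. By (4), the second has absolute value at most

$$\frac{4h\Lambda}{\beta\Delta}\cdot hr\Delta=\delta\Lambda .$$

This proves (b). ∎

*Proof of Theorem 2.* Let d = d^G_{κ₀b}(s,t), with κ₀ as in (3). We may assume that d is finite, so 1 ≤ d < n. Set Δ₀ = (1+ε)d, and suppose that |Z_s − Z_t| > Δ₀ has positive probability. Condition on this event, and define

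$$Z^\circ_u=\min\{|Z_u-Z_s|,\ \Delta_0\}.$$

By Lemma 1, Z° is admissible of order ℓ−2. It satisfies 𝔼Z°_s = 0 and 𝔼Z°_t = Δ₀.

Construct the tree and the set F, and let g be the function that Lemma 4 gives at the root. By part (a),

$$g(t)-g(s)\ge(1-2hr)(1+\varepsilon)d>(1+\varepsilon/4)d .$$

Since F is κ₀b-bounded, G−F contains an s–t path with at most d edges. Applying part (b) along this path gives

$$g(t)-g(s)\le(1+\delta)^{h+1}d\le e^{\varepsilon/5}d\le(1+\varepsilon/4)d .$$

This is a contradiction. ∎

## 5 Recovery Guarantees

**Theorem 3 (Pairwise Recovery).** Consider the bounded-noise model of Section 2, with any graph G\* and any per-item budgets b. For every ε ∈ (0,1], there is a deterministic algorithm that outputs scores θ̂ and intervals I_st with the following properties. For some κ = O(ε⁻¹ log¹⁰ n) and all pairs s ≠ t,

$$\theta^*_s-\theta^*_t\in I_{st},\qquad \hat\theta_s-\hat\theta_t\in I_{st},$$

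and

$$\tfrac12|I_{st}|\ \le\ (1+\varepsilon)\min\{\eta\,d_{\kappa b}(s,t),B\}\ \le\ (1+\varepsilon)\,\mathrm{Err}_{\kappa b}(s,t).$$

Up to a polynomial in the input length, the running time is (nB/(εη))^{O(ℓ)}, with ℓ as in Theorem 2. For fixed ε and B/η ≤ poly(n), this is n^{O(log n log log n)}.

*Proof.* Run the algorithm of Section 4.1.

Round each θ\*_v down to Γ. Every score difference changes by at most εη, so the rounded vector violates no truthful edge. Its point mass is therefore feasible for (LP). This shows that θ\*_s − θ\*_t ∈ I_st. The difference θ̂_s − θ̂_t = 𝔼[X_s − X_t] belongs to I_st by convexity.

Let X and X′ be any two feasible solutions. Take the product of their distributions on each set of at most ℓ vertices, and define

$$Z=\frac{X-X'}{2(1+\varepsilon)\eta}.$$

An edge can jump under Z only if X or X′ violates it. An event on at most ℓ−2 coordinates of Z is a disjoint union of products A × A′ of events on those coordinates of X and X′. For each such product and each vertex v, (LP) gives

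$$\sum_{u:\,uv\in E}\mathbb P[A\times A',\ uv\text{ jumps}]\le2b_v\,\mathbb P[A]\,\mathbb P[A'].$$

Thus Z is 2b-admissible on G.

Put κ = 2κ₀+1 and d = d_{κb}(s,t). The graph G contains G\* apart from a b-bounded set of deleted edges, so

$$d^G_{2\kappa_0b}(s,t)\le d .$$

By Theorem 2, any two values found in step 2 of the algorithm differ by at most 2(1+ε)²ηd. Consequently,

$$\tfrac12|I_{st}|\le(1+\varepsilon)^2\eta d+\varepsilon\eta\le(1+4\varepsilon)\eta d .$$

The half-length is also at most B. Replace ε by ε/4 and apply Proposition 1. The running time follows from the size of (LP). ∎

We next consider *sampled data*. Each edge of G\* carries the empirical log-odds of L independent BTL comparisons, and the adversary acts after seeing them.

**Corollary 4.** Fix B ≥ 1, and let L ≥ C_B log n, where C_B is a sufficiently large constant depending on B. Let κ be as in Theorem 3 with ε = 1.

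(a) With probability at least 1 − n⁻², the algorithm satisfies, for all pairs,

$$|(\hat\theta_s-\hat\theta_t)-(\theta^*_s-\theta^*_t)|=O_B\Big(\min\Big\{d_{\kappa b}(s,t)\sqrt{\tfrac{\log n}{L}},\ 1\Big\}\Big).$$

Its running time is (nL)^{O(log n log log n)}.

(b) Suppose that b_v ≥ max{1, γ deg_{G\*}(v)} for all v, where γ ∈ (0,1]. For every pair and every estimator, there are true weights and an adversary with budgets 2κb for which, with probability at least 1/3, the error is at least

$$\tfrac12\min\{\gamma\,d_{\kappa b}(s,t)/\sqrt L,\ B\}.$$

*Proof.* (a) By Hoeffding's inequality, with probability at least 1 − n⁻² all empirical frequencies are within √(2 ln n / L) of their means. The means are bounded away from 0 and 1 in terms of B. The original labels are therefore truthful with η = Θ_B(√(log n / L)). Apply Theorem 3.

(b) Let F attain d_{κb}(s,t). Compare the score vectors

$$\theta^0=0,\qquad \theta^1_v=\min\{\gamma\operatorname{dist}_{G^*-F}(s,v)/\sqrt L,\ B\}.$$

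Across an edge outside F, θ¹ changes by some x with |x| ≤ γ/√L. The Kullback–Leibler divergence of the edge's samples under θ⁰ from those under θ¹ is L ln cosh(x/2) ≤ Lx²/8. By Pinsker's inequality, the two label distributions can be coupled to disagree with probability at most γ/4.

Use independent couplings across edges, with arbitrary couplings on F. Let W_v count the disagreements at v outside F. Then 𝔼W_v ≤ b_v/4, so 𝔼e^{W_v} ≤ e^{b_v}. By Markov's inequality and a union bound, with probability at least 2/3,

$$W_v\le b_v+\ln(3n)\le\kappa b_v\qquad\text{for all }v.$$

Under θ¹, the adversary draws the coupled labels and substitutes them whenever this event holds. This respects the budgets 2κb. Under θ⁰, it does nothing. The two resulting data distributions are within total variation distance 1/3. Under one of them, the estimator must therefore err by at least θ¹_t/2 with probability at least 1/3. ∎

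### Remarks

**Unknown corruption rate.** In the model of [1], the budgets are γ deg_{G\*}(v), and γ may be unknown. Solve (LP) with budgets λ deg_G(v), where λ is the smallest feasible fraction i/j with 0 ≤ i ≤ j ≤ n and j ≥ 1. The true maximum fraction of untruthful edges at a vertex is one such feasible value.

For γ ≤ 1/2, it follows that λ deg_G(v) ≤ γ(1+γ)(1−γ)⁻¹ deg_{G\*}(v) ≤ 3γ deg_{G\*}(v). The solution is thus feasible for three times the true budgets, and the point estimate θ̂ inherits the error bound of Theorem 3 for those budgets.

**Some slack is needed for valid intervals.** Take all labels zero, b ≡ 1, η = 1 and B = 3n. If the graph has a cut whose edges form a matching, the proof of Proposition 1 shows that some valid interval must contain [−B,B]. Otherwise, Theorem 3 with κ = 1 would give half-lengths at most 2n. Such an algorithm would decide the NP-complete Matching Cut problem [20].

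**Scope.** The bound for a pair is informative only if the pair stays connected under all κb-bounded deletions. In particular, both items must have degree above their enlarged budgets. The result therefore does not replace the guarantee of [1] on Erdős–Rényi graphs of logarithmic degree. We have not optimized the exponent in κ.

## 6 Conclusion

Under per-item budgets and bounded noise, robust distance describes how accurately each weight ratio can be estimated on an arbitrary comparison graph. For fixed ε and polynomially bounded B/η, one linear program of quasi-polynomial size attains this accuracy for all pairs at once. It loses a factor 1+ε in the error and a polylogarithmic factor in the budgets.

Two questions remain. The first is whether the same guarantee is possible in polynomial time. The second is whether the factor γ⁻¹ between the bounds for sampled data can be removed, which would require averaging independent noise over many robust paths.
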